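# An Asymptotically Sharp Worst-Case Rate for the Greedy Randomized Gauss-Seidel Method with Oblique Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convergence bounds for the greedy randomized Gauss-Seidel method with oblique direction estimate one step at a time. For least squares problems with $n\ge3$ linearly independent columns, no two of them orthogonal, we give a multi-step analysis that holds along every run. Its convergence exponent is at least $(1-10/n)C$ times the known ones, where $C>1$ is explicit. As the columns become parallel, $C$ tends to $1.379\ldots$ for the original selection criterion and to $16/9$ for the fully greedy one. We construct matrices showing that $C$ is optimal for the worst run as $n\to\infty$. In this worst-case sense, the fully greedy choice is the unique optimal value of the relaxation parameter.

## Keywords

Oblique Direction, Linear Least Squares Problem, Gauss-Seidel Method, Worst-Case Rate, Relaxation Parameter

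## 1. Introduction

Consider the linear least squares problem

$$\min_{\beta\in\mathbb R^n}\|y-X\beta\|_2^2, \tag{1}$$

where $X\in\mathbb R^{m\times n}$ has linearly independent columns $X_1,\dots,X_n$ and $n\ge3$. Let $\beta_*$ be its solution. We measure the error of an iterate $\beta_k$ by $E_k=\|X(\beta_k-\beta_*)\|_2^2$.

Leventhal and Lewis [1] proved linear convergence of the Gauss-Seidel method with randomly chosen columns, and Bai and Wu [2] restricted the choice to columns with large residuals. To handle correlated columns, Wang *et al.* [3] searched along an oblique direction formed from two successive coordinates. Li and Zhang [4] joined these ideas in the greedy randomized Gauss-Seidel method with oblique direction (GRGSO), whose row version appears in [5]. Their main theorem states that, after two initial steps, $\mathbb E E_k$ contracts at each step by the factor

$$\zeta=1-\frac12\left(\frac1{\gamma_2}+\frac1{\|X\|_F^2}\right)\frac{\sigma_{\min}^2(X)}{\Delta}. \tag{2}$$

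Here $\gamma_2$ is the sum of the $n-2$ largest squared column norms, $\Delta=1-\rho^2$, and $\rho$ is the smallest absolute cosine between two columns.

The best bounds that we know for this family are the following. Su *et al.* [6, Theorem 2.4] used a slightly tighter threshold. Applied to the rows of $X^{\mathrm T}$, their result gives the factor $1-\sigma_{\min}^2(X)/(\Delta\gamma_2)$ along every run. For the fully greedy rule, Jin and Li [7, Theorem 1] obtained a bound whose uniform factor is $1-\mu/\Delta$. The constant $\mu$, defined in Section 2, goes back to Nutini *et al.* [8] [9].

However, these proofs all bound a single step and then iterate. The multi-step estimates of [8] [9] concern methods without oblique direction and draw their gain from orthogonality and unequal norms. One-step bounds also say little about the relaxation parameter $\theta\in[0,1]$ of the greedy criterion [10] [11], since it changes the gap $1-\zeta$ only by a relative amount $O(1/n)$. The theoretical choice of this parameter was left open in [4].

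We show that an oblique step cannot be followed indefinitely by equally slow ones if $\rho>0$ and the step attains the one-step bound. Put

$$\kappa=\frac{\rho}{2(1+\rho)},\qquad C_\theta(\rho)=\left(\sqrt{1-(1-\theta^2)\kappa^2}-\theta\kappa\right)^{-2}. \tag{3}$$

We prove that every run satisfies

$$E_k\le\exp\left(-\frac{n-1}{n+6}\,C_\theta(\rho)\,\frac{\sigma_{\min}^2(X)}{\Delta\|X\|_F^2}\,(k-3)\right)E_0. \tag{4}$$

The method of [4] is the case $\theta=1/2$. For $\rho>0$ we have $C_\theta(\rho)>1$, and we prove that no larger constant is valid for all runs as $n\to\infty$. A second estimate strictly improves the asymptotic factors of [4] and [6] for every matrix with $\rho>0$, including those with few columns.

Section 2 contains the notation and two basic lemmas. Section 3 recalls the method and proves the upper bounds. Section 4 constructs the matching examples, and Section 5 concludes.

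## 2. Notation and Preliminaries

We write $x^{(j)}$ for the $j$th entry of $x$, $e_j$ for the $j$th coordinate vector, and $\mathbf 1$ for the vector of ones. Let $a_j=X_j/\|X_j\|_2$ and $G=(a_i^{\mathrm T}a_j)$, so that $\rho=\min_{i\ne j}|G_{ij}|$ and $0\le\kappa<1/4$. Set

$$\pi_j=\frac{\|X_j\|_2^2}{\|X\|_F^2},\qquad \lambda=\frac{\sigma_{\min}^2(X)}{\|X\|_F^2},\qquad \mu=\min_{x\ne0}\frac{x^{\mathrm T}Gx}{\|x\|_1^2}.$$

The number $C_\theta(\rho)^{-1/2}$ is the positive root $\gamma_*$ of

$$\gamma_*^2+2\theta\kappa\gamma_*+\kappa^2=1. \tag{5}$$

Hence $C_\theta(\rho)$ is strictly increasing in $\theta$ when $\rho>0$, and $C_1(\rho)=(1-\kappa)^{-2}$.

**Lemma 1** For all $x$ and $i$,

$$\|Gx\|_\infty^2\ge\mu\,x^{\mathrm T}Gx,\qquad \lambda\le\mu\le\frac{1-\rho}{n-1},\qquad \lambda\le\pi_i\Delta.$$

**Proof.** The first inequality follows from $x^{\mathrm T}Gx\le\|x\|_1\|Gx\|_\infty$. If $x^{(j)}=\|X_j\|_2\beta^{(j)}$, then $\|x\|_1^2\le\|X\|_F^2\|\beta\|_2^2\le x^{\mathrm T}Gx/\lambda$, so $\lambda\le\mu$.

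Take $\lfloor n/2\rfloor$ disjoint pairs $\{i,j\}$. For each pair, one of $e_i\pm e_j$ has squared $G$-norm at most $2(1-\rho)$. Adding these vectors with random signs, we find $x$ with $\|x\|_1=2\lfloor n/2\rfloor$ and $x^{\mathrm T}Gx\le(1-\rho)\|x\|_1$. This gives the upper bound on $\mu$.

Finally, for $j\ne i$ we have $\sigma_{\min}^2(X)\le\min_c\|X_i-cX_j\|_2^2\le\Delta\|X_i\|_2^2$. ∎

For $x\ne0$ and $f\in\mathbb R^n$, let $\xi$ be the random variable equal to $\operatorname{sgn}(x^{(j)})f^{(j)}$ with probability $|x^{(j)}|/\|x\|_1$. Its mean deviation about a median,

$$\Psi_x(f)=\min_{\tau\in\mathbb R}\mathbb E|\xi-\tau|,$$

is a seminorm in $f$.

**Lemma 2** (a) We have $\Psi_x(f)\le\|f\|_\infty-x^{\mathrm T}f/\|x\|_1$.

(b) Suppose that $\rho\le|f^{(j)}|\le1$ for all $j$, and that $x,x'$ are nonzero vectors orthogonal to $f$. Then

$$\rho\le\Psi_x(f)\le1,\qquad |\Psi_{x'}(f)-\Psi_x(f)|\le2(1-\rho)\frac{\|x'-x\|_1}{\|x\|_1}.$$

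**Proof.** For (a), take $\tau=\|f\|_\infty$. In (b) we have $\mathbb E\xi=0$, and (a) gives $\Psi_x(f)\le1$. If $|\tau|\ge\rho$, then $\mathbb E|\xi-\tau|\ge|\tau|\ge\rho$. If $|\tau|<\rho$, then $|\xi-\tau|\ge\rho-\tau\xi/\rho$, and again the expectation is at least $\rho$.

Since $\mathbb E\xi=0$ and $|\xi|\le1$, we can write $1-\Psi_x(f)=\max_{|\tau|\le1}\mathbb E\,\omega_\tau(\xi)$, where

$$\omega_\tau(\xi)=1-\tau\xi-|\xi-\tau|=\min\{(1-\xi)(1+\tau),(1+\xi)(1-\tau)\}\in[0,2(1-\rho)].$$

The same holds for $x'$. The total variation distance between the two laws of $\xi$ is at most

$$\frac12\left\|\frac{x}{\|x\|_1}-\frac{x'}{\|x'\|_1}\right\|_1\le\frac{\|x'-x\|_1}{\|x\|_1},$$

which proves the last assertion. ∎

## 3. GRGSO Method

Let $s_k=X^{\mathrm T}(y-X\beta_k)$, and define

$$t_k^{(j)}=\frac{s_k^{(j)}}{\|X_j\|_2},\qquad M_k=\|t_k\|_\infty,\qquad R_k^2=\sum_j\pi_j|t_k^{(j)}|^2=\frac{\|s_k\|_2^2}{\|X\|_F^2}.$$

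Table 1 states the method with a relaxation parameter.

**Table 1.** GRGSO method with parameter $\theta\in[0,1]$.

1. Select $j_1$ with probability $\pi_{j_1}$ and set $\beta_1=\beta_0+s_0^{(j_1)}e_{j_1}/\|X_{j_1}\|_2^2$.
2. For $k=1,2,\dots$, perform steps 3–5 as long as $s_k\ne0$.
3. Form $V_k=\{j:|t_k^{(j)}|^2\ge\theta M_k^2+(1-\theta)R_k^2\}$.
4. Select $j_{k+1}\in V_k$ with probability proportional to $|s_k^{(j_{k+1})}|^2$.
5. Set $d_k=e_{j_{k+1}}-\dfrac{X_{j_k}^{\mathrm T}X_{j_{k+1}}}{\|X_{j_k}\|_2^2}e_{j_k}$ and $\beta_{k+1}=\beta_k+\dfrac{s_k^{(j_{k+1})}}{\|Xd_k\|_2^2}d_k$.

A *run* is a sequence produced with an arbitrary $j_1$ and arbitrary choices $j_{k+1}\in V_k$. A bound for all runs also holds in expectation, for any probabilities on $V_k$. The sequences of [6] are runs with $\theta=1/2$, and those of [7] are runs with $\theta=1$. Our upper bounds are trivial after termination, so we assume that the errors under consideration are positive.

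Write $z_k=X(\beta_*-\beta_k)=\sum_jx_k^{(j)}a_j$, so that $t_k=Gx_k$ and $E_k=\|z_k\|_2^2$. For $k\ge1$ put

$$c_k=|G_{j_kj_{k+1}}|,\quad h_k=1-c_k^2\le\Delta,\quad L_k=|t_k^{(j_{k+1})}|,\quad \ell_k=\frac{L_k}{\sqrt{E_k}},\quad g_k=1-\frac{E_{k+1}}{E_k}.$$

Step 5 becomes

$$x_k-x_{k+1}=\eta_k\left(e_{j_{k+1}}-G_{j_kj_{k+1}}e_{j_k}\right),\qquad \eta_k=t_k^{(j_{k+1})}/h_k. \tag{6}$$

Step 1 gives $z_1\perp a_{j_1}$ and $E_1\le E_0$. By (6) and induction, $z_{k+1}$ is the orthogonal projection of $z_k$ onto $\{a_{j_k},a_{j_{k+1}}\}^\perp$; see also [4, Lemmas 2–4]. Therefore

$$t_k^{(j_k)}=t_{k+1}^{(j_k)}=0,\qquad x_{k+1}^{\mathrm T}t_k=x_{k+1}^{\mathrm T}t_{k+1}=E_{k+1},\qquad g_k=\ell_k^2/h_k. \tag{7}$$

**Remark** The one-step estimate of [6] is exact. Let $n$ be even and $X^{\mathrm T}X=\rho\mathbf 1\mathbf 1^{\mathrm T}+(1-\rho)I$. Suppose that $t_k$ vanishes at $j_{k-1},j_k$ and that its other entries are $\pm1$ with sum zero. Then $g_k=\sigma_{\min}^2(X)/(\Delta\gamma_2)$. This is why we consider several steps together.

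We measure the slack in the one-step estimates by

$$\alpha_k=M_k/\sqrt{E_k}-\sqrt\mu\ge0,\qquad b_k=(R_k^2/E_k-\lambda)^{1/2}\ge0.$$

The next two lemmas bound the slack at successive steps from below.

**Lemma 3** There are numbers $\phi_k\in[\rho,1]$ such that, for $k\ge1$,

$$\phi_{k+1}-c_k\phi_k\le\frac{h_k}{\ell_k}(b_k+b_{k+1}).$$

**Proof.** On the column space of $X$, the quadratic form

$$\Phi(z)^2=\|X^{\mathrm T}z\|_2^2/\|X\|_F^2-\lambda\|z\|_2^2$$

is nonnegative, so $\Phi$ is a seminorm. By Lemma 1,

$$1\ge\Phi(a_i)^2=\sum_j\pi_jG_{ij}^2-\lambda\ge\rho^2+\pi_i\Delta-\lambda\ge\rho^2.$$

Let $\phi_k=\Phi(a_{j_k})$. From (6),

$$|\eta_k|(\phi_{k+1}-c_k\phi_k)\le\Phi(z_k)+\Phi(z_{k+1})\le\sqrt{E_k}\,(b_k+b_{k+1}).$$

The result follows because $\sqrt{E_k}/|\eta_k|=h_k/\ell_k$. ∎

**Lemma 4** There are numbers $\psi_k\in[\rho,1]$ such that, for $k\ge1$,

$$\psi_{k+1}-c_k\psi_k\le\frac{h_k}{\ell_k}(\alpha_k+\alpha_{k+1})+5\Delta g_k\frac{M_k}{L_k}.$$

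**Proof.** Let $\psi_k=\Psi_{x_k}(Ge_{j_k})$ and $\psi_k'=\Psi_{x_{k+1}}(Ge_{j_k})$. By (7), both $x_k$ and $x_{k+1}$ are orthogonal to $Ge_{j_k}$. Moreover,

$$\|x_k\|_1\ge E_k/M_k,\qquad \|x_{k+1}-x_k\|_1\le2|\eta_k|=2g_kE_k/L_k.$$

Lemma 2(b) thus gives $\psi_k\in[\rho,1]$ and

$$\psi_k'\le\psi_k+4\Delta g_kM_k/L_k. \tag{8}$$

Multiply (6) by $G$ and apply the seminorm $\Psi_{x_{k+1}}$. By Lemma 2(a), (7) and $\|x_{k+1}\|_1\le\sqrt{E_{k+1}/\mu}$,

$$
\begin{aligned}
|\eta_k|(\psi_{k+1}-c_k\psi_k')&\le\Psi_{x_{k+1}}(t_k)+\Psi_{x_{k+1}}(t_{k+1})\\
&\le M_k+M_{k+1}-2\sqrt{\mu E_{k+1}}\\
&\le\sqrt{E_k}\left(\alpha_k+\alpha_{k+1}+\sqrt\mu\,g_k\right).
\end{aligned}
$$

The last line uses $1-\sqrt{1-g_k}\le g_k$. Now divide by $|\eta_k|$, and use (8) and $h_k\sqrt\mu/\ell_k\le\Delta M_k/L_k$. ∎

The following lemma converts such inequalities into a rate.

**Lemma 5** Let $\ell_*>0$, $0\le S\le1$ and $\Lambda\ge0$, and put $d=1-S\kappa$ and $\nu=\ell_*^2/\Delta$. Let $1\le k_0<k_1$. Suppose that $\ell_k\ge d\ell_*$ and $\chi_k\in[S\rho,S]$ for $k_0\le k\le k_1$, and that

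$$\chi_{k+1}-c_k\chi_k\le\frac{h_k}{\ell_k}(\ell_k+\ell_{k+1}-2d\ell_*)+\Lambda\Delta g_k \tag{9}$$

for $k_0\le k<k_1$. Then

$$\sum_{k=k_0}^{k_1}g_k\ge\frac{(k_1-k_0-1)\nu}{1+4\Lambda\nu/3}.$$

**Proof.** Let $v_k=\sqrt{h_k/\Delta}\in(0,1]$ and $\xi_k=\sqrt{g_k/\nu}$. Then

$$\xi_k\ge v_k\xi_k=\ell_k/\ell_*\ge d\ge3/4.$$

Since $c_k\ge\rho$ and $\rho(1-\rho)=2\kappa\Delta$,

$$\rho(1-c_k)\ge2\kappa\Delta-\tfrac12(c_k^2-\rho^2)=\Delta\left(2\kappa-\tfrac12(1-v_k^2)\right)\ge\Delta\left(2\kappa-(1-v_k)\right).$$

Thus the left side of (9) is at least $\chi_{k+1}-\chi_k+\Delta(2S\kappa-1+v_k)$.

Put $w_k=(\xi_{k+1}-2d)/\xi_k$. We have $w_k\ge-d/\xi_k\ge-v_k$. The first term on the right of (9) is therefore at most $\Delta v_k(v_k+w_k)\le\Delta(v_k+w_k)$. Consequently,

$$\frac{\chi_{k+1}-\chi_k}{\Delta}\le\frac{\xi_{k+1}-2d}{\xi_k}+2d-1+\Lambda g_k. \tag{10}$$

For $\xi,d\ge3/4$ we have

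$$\left(d-\tfrac12\right)\xi^2-3d+1+\frac{2d}{\xi}-\frac1{2\xi^2}=\frac{(\xi-1)^2}{2\xi^2}\left[(2d-1)\xi(\xi+2)-1\right]\ge0,$$

because $(2d-1)\xi(\xi+2)\ge33/32$. Together with $\xi_{k+1}/\xi_k\le\frac12\xi_{k+1}^2+\frac12\xi_k^{-2}$, this turns (10) into

$$\frac{\chi_{k+1}-\chi_k}{\Delta}\le d(\xi_k^2-1)+\tfrac12(\xi_{k+1}^2-\xi_k^2)+\Lambda g_k.$$

Sum over $k_0\le k<k_1$. The sum on the left is at least $-1/(1+\rho)\ge-(1-\kappa)\ge-d$. Since $\frac12\xi_{k_1}^2\le d\xi_{k_1}^2$, we obtain

$$-d\le\left(\frac d\nu+\Lambda\right)\sum_{k=k_0}^{k_1}g_k-d(k_1-k_0).$$

Division by $d\ge3/4$ finishes the proof. ∎

We can now state the main result.

**Theorem 6** Let $X$ have full column rank, $n\ge3$ and $0\le\theta\le1$. Let $\ell_*$ be the positive root of

$$\ell_*^2=\theta(\sqrt\mu+\kappa\ell_*)^2+(1-\theta)(\lambda+\kappa^2\ell_*^2), \tag{11}$$

and let $\nu=\ell_*^2/\Delta$. Every run of the GRGSO method, from any $\beta_0$, satisfies

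$$E_k\le\exp\left(-\frac{(k-3)\nu}{1+7\nu}\right)E_0,\qquad k\ge0. \tag{12}$$

Moreover,

$$C_\theta(\rho)\frac\lambda\Delta\le\nu\le\frac1{n-1},$$

so (4) holds. For $\theta=1$ we have $\nu=C_1(\rho)\mu/\Delta$.

**Proof.** The condition $j_{k+1}\in V_k$ says that $\ell_k$ is at least the Euclidean norm of

$$\left(\sqrt\theta\,(\sqrt\mu+\alpha_k),\ \sqrt{(1-\theta)\lambda},\ \sqrt{1-\theta}\,b_k\right).$$

By (11), the vector

$$u=\ell_*^{-1}\left(\sqrt\theta\,(\sqrt\mu+\kappa\ell_*),\ \sqrt{(1-\theta)\lambda},\ \sqrt{1-\theta}\,\kappa\ell_*\right)$$

has norm one. Set $S_1=\theta(\sqrt\mu/\ell_*+\kappa)$, $S_2=(1-\theta)\kappa$ and $S=S_1+S_2$. Then $S\le1$, since $S$ is the inner product of $u$ with $(\sqrt\theta,0,\sqrt{1-\theta})$. The Cauchy–Schwarz inequality and (11) give

$$
\begin{aligned}
\ell_k&\ge S_1(\sqrt\mu+\alpha_k)+(1-\theta)\lambda/\ell_*+S_2b_k\\
&=(1-S\kappa)\ell_*+S_1\alpha_k+S_2b_k.
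\end{aligned} \tag{13}
$$

The first line also shows that $S_1M_k\le L_k$.

Add $S_1$ times the inequality of Lemma 4 to $S_2$ times that of Lemma 3. By (13), the hypotheses of Lemma 5 hold with $\chi_k=S_1\psi_k+S_2\phi_k$ and $\Lambda=5$. For $k\ge3$, take $k_0=1$ and $k_1=k-1$. Then (12) follows from $E_k\le E_0\exp(-\sum_{i=1}^{k-1}g_i)$. For $k<3$ it is trivial.

Divide (11) by $\ell_*^2$ and compare with (5). Since $\lambda\le\mu$, we get $C_\theta\lambda\le\ell_*^2\le C_\theta\mu$, with equality on the right when $\theta=1$. Finally, by Lemma 1,

$$\nu\le\frac{1-\rho}{(n-1)(1-\kappa)^2\Delta}=\frac{4(1+\rho)}{(n-1)(2+\rho)^2}\le\frac1{n-1}.\qquad∎$$

For small $n$ or small $\rho$, the denominator $1+7\nu$ may outweigh the gain. The next estimate has a smaller constant but no such denominator.

**Theorem 7** Under the assumptions of Theorem 6, suppose that a run satisfies $L_k^2\ge\tau R_k^2$ for all $k\ge2$, where $1\le\tau\le\|X\|_F^2/\gamma_2$. Then

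$$E_k\le\left(1-\frac{k-4}{k-2}\cdot\frac{\tau\lambda}{(1-\kappa^2)\Delta}\right)^{k-2}E_0,\qquad k\ge4.$$

**Proof.** We have $\sigma_{\min}^2(X)\le\lambda_{\min}(G)\max_j\|X_j\|_2^2\le(1-\rho)\gamma_2$. Hence $\tau\lambda/\Delta\le1/(1+\rho)\le1-\kappa^2$, and the base of the power is nonnegative.

Take $\ell_*^2=\tau\lambda/(1-\kappa^2)$. From $\ell_k^2\ge\tau\lambda+b_k^2$ and the Cauchy–Schwarz inequality, $\ell_k\ge(1-\kappa^2)\ell_*+\kappa b_k$. By Lemma 3, we may apply Lemma 5 with $S=\kappa$, $\chi_k=\kappa\phi_k$ and $\Lambda=0$. It gives $\sum_{i=2}^{k-1}g_i\ge(k-4)\ell_*^2/\Delta$. Now apply the arithmetic-geometric mean inequality to $\prod_{i=2}^{k-1}(1-g_i)$. ∎

**Remark** For $k\ge2$ the vector $t_k$ has two zero entries, so $M_k^2\ge R_k^2\|X\|_F^2/\gamma_2$. For the method of [4], Theorem 7 therefore applies with $\tau=\frac12(\|X\|_F^2/\gamma_2+1)$. Whenever $\rho>0$, it yields

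$$\limsup_{k\to\infty}E_k^{1/k}\le1-\frac{1-\zeta}{1-\kappa^2}<\zeta.$$

The threshold of [6] is $\frac12(M_k^2+\|s_k\|_2^2/\gamma_2)$. It allows $\tau=\|X\|_F^2/\gamma_2$, so the factor of [6] improves in the same way.

**Remark** Call $-\ln q$ the exponent of a convergence factor $q$. By Lemma 1 and $\gamma_2\ge(1-2/n)\|X\|_F^2$, the exponents of [4] and [6] are at most $\frac n{n-3}\lambda/\Delta$ for $n>3$. The exponent of [7] is at most $\frac{n-1}{n-2}\mu/\Delta$. In each of the three cases, Theorem 6 gives an exponent at least $(1-10/n)C_\theta(\rho)$ times the known one. Table 2 lists some values of (3).

**Table 2.** The constant $C_\theta(\rho)$.

| | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.75$ | $\rho\to1$ |
|---|---|---|---|---|
| $\theta=0$ | 1.010 | 1.029 | 1.048 | 1.067 |
| $\theta=1/2$ | 1.117 | 1.218 | 1.305 | 1.380 |
| $\theta=1$ | 1.235 | 1.440 | 1.620 | 1.778 |

## 4. Worst-Case Examples

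We now show that $C_\theta(\rho)$ is optimal. We first construct a periodic orbit for a singular Gram matrix, and then perturb it into a slowly converging run for a matrix of full rank. Throughout, $\epsilon_k=(-1)^{k-1}$.

**Lemma 8** Let $0<\kappa<1/4$ and $1-2\kappa<\gamma<1$, with $\varphi=(1/2-\kappa)/\gamma$ rational. Fix a sufficiently large integer $D$. For all large $N$ there are an integer $n\ge N$, a symmetric $B\in\mathbb R^{n\times n}$, a nonzero $v\in\{0,\pm1\}^n$ with $\mathbf 1^{\mathrm T}v=0$, and sequences of indices $j_k$ and vectors $f_k$ with a common even period $K$, having the following properties. The terms $o(1)$ are uniform as $N\to\infty$.

(a) $B$ is positive semidefinite, with kernel $\mathbb Rv$, unit diagonal, and off-diagonal entries $o(1)$. Every index occurs in $(j_k)$. Also $j_{k+2}\ne j_k$ and $B_{j_kj_{k+1}}=0$.

(b) $f_k=f_{k-1}-\epsilon_kBe_{j_k}$ and $f_{k-1}^{(j_k)}=(1-\kappa)\epsilon_k$.

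(c) $\|f_k\|_\infty\le\max\{\gamma,1-\kappa\}+o(1)$. For each $k$, we have $f_k^{(j)}=\gamma v^{(j)}+o(1)$ on all but a fraction $2/D$ of the support of $v$.

(d) If $\gamma<1-\kappa$, then $|f_k^{(j)}|<1-\kappa$ for $j\notin\{j_{k+1},j_{k+2}\}$.

**Proof.** The constants in $O(\cdot)$ below may depend on $\kappa,\gamma,D$, but not on $N$.

*Step 1: the index sequence.* Since $\varphi<1/2$, for large $D\ge5$ we can fix positive integers $n_1,n_2$ with

$$\frac{n_1}{n_1+n_2D}=\varphi,\qquad n_2(D-1)>n_1.$$

Let $p,q$ range over $\{0,\dots,2D-1\}$, with subscripts read modulo $2D$. The index set is the disjoint union of two kinds of groups:

- *main* groups $I_p$, each consisting of $n_1N$ couples of indices;
- *auxiliary* groups $J_{pq}=J_{qp}$, for distinct $p,q$ of equal parity, each consisting of $n_2N$ couples.

The *parity* of an index in $I_p$ or $J_{pq}$ is that of $p$. Label the two members of each couple by $+1$ and $-1$. Let $u_p$ be the vector of labels on $I_p$, and let $w_p$ equal $\operatorname{sgn}(q-p)$ times the labels on each $J_{pq}$. Both vectors vanish elsewhere. Put

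$$y_p=u_p+w_p,\qquad v=\sum_pu_p=\sum_py_p.$$

One period consists of the sweeps $p=0,\dots,2D-1$, where sweep $p$ visits the support of $y_p$ once, in $N$ rounds. Divide the couples of each group into $N$ equal parts. Round $l$ visits the $l$th part of $I_p$ and of every $J_{pq}$, couple by couple. Each round begins with a couple of $J_{p-2,p}$, ends with a couple of $J_{p,p+4}$, and has no two adjacent main couples. Within a couple, the index at which $y_p=1$ comes first. Thus $y_p^{(j_k)}=\epsilon_k$ during sweep $p$, and $j_{k+2}\ne j_k$.

*Step 2: the matrix.* Let $U,W,Y$ have the columns $u_p,w_p,y_p$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{2D}$ onto the vectors whose even entries and odd entries both sum to zero. With $s=2N(n_1+n_2D)$,

$$U^{\mathrm T}U=s\varphi I,\qquad W^{\mathrm T}W=s(1-\varphi)\Pi,\qquad U^{\mathrm T}W=0,\qquad W\Pi=W.$$

It follows that

$$Q_0=\frac{U(I-\Pi)}{\sqrt{s\varphi}},\qquad Q_1=\frac{Y\Pi}{\sqrt s},\qquad Q_2=\frac{(\varphi Y-U)\Pi}{\sqrt{s\varphi(1-\varphi)}}$$

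have mutually orthogonal ranges, with $Q_0^{\mathrm T}Q_0=I-\Pi$ and $Q_1^{\mathrm T}Q_1=Q_2^{\mathrm T}Q_2=\Pi$.

Let $Ze_p=e_{p+1}$ and $Z_\pm=(Z\pm Z^{\mathrm T})/2$. These matrices commute with $\Pi$, and $\ker Z_-=\ker\Pi$. Put $r=2\gamma\sqrt{\varphi(1-\varphi)}<1$, and define $B=I-H$, where

$$H=Q_0Z_+Q_0^{\mathrm T}+Q_1Z_+Q_1^{\mathrm T}-Q_2Z_+Q_2^{\mathrm T}+r\left(Q_2Z_-Q_1^{\mathrm T}-Q_1Z_-Q_2^{\mathrm T}\right).$$

The matrix $H$ is symmetric. On the range of $Q_0$ its eigenvalues are $1$, with eigenvector $v$, and $-1$. On the ranges of $Q_1$ and $Q_2$, its square acts as

$$Z_+^2-r^2Z_-^2=I-(1-r^2)Z_-^{\mathrm T}Z_-$$

restricted to the range of $\Pi$, which has norm less than one. On the remaining orthogonal complement $H$ vanishes. Hence $B$ is positive semidefinite with kernel $\mathbb Rv$, and its positive eigenvalues are bounded away from zero independently of $N$.

The entries of $H$ are $O(1/N)$. They vanish between indices of equal parity, because $\Pi$ preserves parity and $Z_\pm$ reverse it. This covers the diagonal and all consecutive indices within a sweep. At the boundary between two sweeps, the consecutive indices are some $i\in J_{p,p+4}$ and $j\in J_{p-1,p+1}$. On auxiliary rows, $Q_0$ vanishes and $Q_2$ is a fixed multiple of $Q_1$. The terms with $r$ therefore cancel, and $H_{ij}$ is a multiple of

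$$(e_p-e_{p+4})^{\mathrm T}Z_+(e_{p+1}-e_{p-1})=\tfrac12(e_p-e_{p+4})^{\mathrm T}(e_{p+2}-e_{p-2})=0.$$

This proves (a).

*Step 3: the orbit.* From $Q_0^{\mathrm T}Y=\sqrt{s\varphi}\,(I-\Pi)$, $Q_1^{\mathrm T}Y=\sqrt s\,\Pi$ and $Q_2^{\mathrm T}Y=0$, we obtain $HY=YZ_++2\gamma(\varphi Y-U)Z_-$. Since $\gamma\varphi=1/2-\kappa$, this reads

$$Hy_p=(1-\kappa)y_{p+1}+\kappa y_{p-1}-\gamma(u_{p+1}-u_{p-1}).$$

Thus the vectors

$$\hat f_p=\gamma(v-u_p-u_{p-1})+(1-\kappa)y_p-\kappa y_{p-1}$$

satisfy $\hat f_{p+1}=\hat f_p-By_p$. Define $f_k$ by the recursion in (b), with $f_0=\hat f_0$. Then sweep $p$ starts at $\hat f_p$, and $(f_k)$ is periodic.

The principal submatrix of $B$ on the support of $y_p$ is the identity. During sweep $p$, an entry $j$ of this support therefore equals $(1-\kappa)y_p^{(j)}$ until it is visited, and $-\kappa y_p^{(j)}$ afterwards. This proves (b).

Every round of sweep $p$ contributes $Hy_p/N$ to $Hy_p$. So if time $k+1$ lies in round $l+1$ of sweep $p$ and $\sigma=l/N$, then

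$$f_k^{(j)}=(1-\sigma)\hat f_p^{(j)}+\sigma\hat f_{p+1}^{(j)}+O(1/N)\qquad\text{when }y_p^{(j)}=0. \tag{14}$$

The entries of $\hat f_p$ have modulus $1-\kappa$ on the support of $y_p$, and at most $\gamma$ elsewhere. They equal $\gamma v^{(j)}$ on the main indices outside $I_{p-1}\cup I_p$. This proves (c).

*Step 4: removing ties.* Suppose that $\gamma<1-\kappa$. We perturb the construction to obtain (d). Call $j_{k-2}$ and $j_k$ *linked*. By Step 1, the following facts hold.

- No two main indices are linked.
- Linked indices of equal parity have equal signs in every sweep containing both. Indeed, two indices share a second sweep only if they lie in the same $J_{pq}$, and there $y_q=-y_p$.
- Linked indices of different parity lie in the last couple of a sweep $q$ and the first couple of sweep $q+1$. These couples belong to $J_{q,q+4}$ and $J_{q-1,q+1}$, which determines $q$.

In particular, linked indices are never consecutive. Put

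$$F_1=-\sum_{k=1}^K\left(e_{j_k}e_{j_{k-2}}^{\mathrm T}+e_{j_{k-2}}e_{j_k}^{\mathrm T}\right).$$

The two visits of an index $j\in J_{pq}$ cut the period into two arcs. One contains sweep $p+1$, and the other contains sweep $q+1$. Let $F_2$ be symmetric and zero between main indices, with $j$th row $(\omega_ju_{p+1}+\omega_j'u_{q+1})^{\mathrm T}/(2n_1N)$. Choose $\omega_j,\omega_j'$ so that, for $F=F_1+F_2$, the sum $\sum_i\epsilon_iF_{j,j_i}$ vanishes over each of the two arcs. Each coefficient affects only one arc, and both are $O(1)$.

For a main index $j$, the same sum over a whole period is $(Fv)^{(j)}$, which is zero because $F$ vanishes between main indices. Hence $Fv=0$. The absolute row sums of $F$ are $O(1)$, and $F$ vanishes on the diagonal and on consecutive indices.

Let $k'$ be the first visit of $j$ after time $k$, and set

$$\tilde f_k^{(j)}=\sum_{k<i\le k'}\epsilon_iF_{j,j_i}=O(1).$$

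Since the arc sums vanish, $\tilde f_k=\tilde f_{k-1}-\epsilon_kFe_{j_k}$ and $\tilde f_{k-1}^{(j_k)}=0$. For large $N$, the matrix $B+N^{-1/2}F$ and the vectors $f_k+N^{-1/2}\tilde f_k$ therefore still satisfy (a)–(c).

To check (d), let $k'\ge k+3$, and take $p,\sigma$ as in (14). There are three cases.

(i) Suppose that $k'$ lies in the current sweep. The terms of $\epsilon_{k'}\tilde f_k^{(j)}$ coming from $F_1$ are nonpositive, and the one with $i=k'-2$ is at most $-1$. The matrix $F_2$ contributes nothing, as it joins only different parities. Hence

$$\epsilon_{k'}\left(f_k^{(j)}+N^{-1/2}\tilde f_k^{(j)}\right)\le1-\kappa-N^{-1/2}.$$

(ii) Suppose that $k'$ lies in the next sweep and $\sigma\ge1/2$. An index linked to $j$ and visited in the rest of sweep $p$ is not a first-round index. So it lies in some $J_{q,q+4}$, with $j\in J_{q-1,q+1}$. Then $p\in\{q,q+4\}\cap\{q-2,q\}$, so $p=q$ and this visit occurs at time $k'-2$. As in (i), $F_1$ contributes at most $-1$, while $F_2$ now contributes $O(1-\sigma)$. By (14),

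$$\epsilon_{k'}\left(f_k^{(j)}+N^{-1/2}\tilde f_k^{(j)}\right)\le1-\kappa-(1-\sigma)\left(1-\kappa-\gamma-O(N^{-1/2})\right)-N^{-1/2}+O(1/N).$$

This is less than $1-\kappa$ for large $N$. In both (i) and (ii), the left side is also at least $-\gamma-o(1)$.

(iii) In all other cases, Step 3 bounds the modulus of the perturbed entry by $(1-\kappa+\gamma)/2+o(1)<1-\kappa$.

This proves (d). ∎

**Theorem 9** Let $0<\rho_0<1$, $0\le\theta\le1$ and $\varepsilon>0$. There are a nonsingular $X\in\mathbb R^{n\times n}$, with $n>1/\varepsilon$ and $|\rho-\rho_0|<\varepsilon$, and a run of the GRGSO method such that

$$E_k\ge\left(1-\left(C_\theta(\rho)+\varepsilon\right)\frac\lambda\Delta\right)^kE_0>0,\qquad k\ge0.$$

If $\theta=1$, every set $V_k$ along this run is a singleton.

**Proof.** In this proof, $\kappa$ and $\gamma_*$ are the values belonging to $\rho_0$. Choose $\gamma<\gamma_*$ close to $\gamma_*$, with $(1/2-\kappa)/\gamma$ rational. By (5), we then have $\gamma>1-\kappa$ if $\theta<1$, and $1-2\kappa<\gamma<1-\kappa$ if $\theta=1$. Apply Lemma 8 and set

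$$G_0=\rho_0\mathbf 1\mathbf 1^{\mathrm T}+(1-\rho_0)B,\qquad t_k=(1-2\kappa)f_k+2\kappa f_{k-1}-\kappa\epsilon_k\mathbf 1.$$

The matrix $G_0$ is positive semidefinite, with unit diagonal and kernel $\mathbb Rv$, and $(G_0)_{j_kj_{k+1}}=\rho_0$. Properties (a) and (b), with $1-2\kappa=1/(1+\rho_0)$, give

$$t_k^{(j_k)}=0,\qquad t_k^{(j_{k+1})}=\epsilon_{k+1},\qquad t_k-t_{k+1}=\frac{\epsilon_{k+1}}{1-\rho_0^2}\,G_0(e_{j_{k+1}}-\rho_0e_{j_k}).$$

This is the residual recursion of the GRGSO method, with $L_k=1$.

Define the weights $\pi_j$ by spreading mass $1-1/D$ uniformly over the support of $v$ and mass $1/D$ uniformly over the other indices. By (c) and $\mathbf 1^{\mathrm T}v=0$,

$$R_k^2=\gamma^2+\kappa^2+O(1/D)+o(1),\qquad \frac{v^{\mathrm T}t_k}{\|v\|_2^2}=\gamma+O(1/D)+o(1), \tag{15}$$

where the constants in $O(1/D)$ are absolute.

We next check the selection rule. If $\theta<1$, then $M_k\le\gamma+\kappa+o(1)$. For $D$ and then $N$ large,

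$$\theta M_k^2+(1-\theta)R_k^2\le\gamma^2+2\theta\kappa\gamma+\kappa^2+O(1/D)+o(1)<1=L_k^2.$$

If $\theta=1$ and $j\ne j_{k+1}$, then $|f_k^{(j)}|$ and $|f_{k-1}^{(j)}|$ are at most $1-\kappa$ by (a), (b) and (d). At least one of these bounds is strict, since $j_{k+2}\ne j_k$. Hence $|t_k^{(j)}|<1=L_k$. In both cases, $j_{k+1}\in V_k$ follows from finitely many strict homogeneous inequalities.

Now let

$$G_\delta=(1-\delta)G_0+\delta I,\qquad X=G_\delta^{1/2}\operatorname{diag}(\sqrt{\pi_j}),\qquad y=0.$$

For $0<\delta<1$, the matrix $X$ is nonsingular, with normalized Gram matrix $G_\delta$ and weights $\pi_j$. With $J=\{j_k,j_{k+1}\}$, step $k$ acts on residuals by

$$t\mapsto t-(G_\delta)_{:,J}\left((G_\delta)_{J,J}\right)^{-1}t_J.$$

Let $T_\delta$ be the composition of these maps for $k=1,\dots,K$. It is continuous at $\delta=0$, and $T_0t_1=t_1$.

The subspace $v^\perp$ is invariant under $T_0$. On it, write $t=G_0^{1/2}z$ with $z\in v^\perp$. Each step projects $z$ onto the orthogonal complement of two columns of $G_0^{1/2}$. All columns occur, and they span $v^\perp$, so the product of the projections has norm less than one. By (15), $t_1\notin v^\perp$. Hence $1$ is an algebraically simple eigenvalue of $T_0$.

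It follows that $T_\delta$ has a real eigenvalue tending to $1$, with an eigenvector $t_1(\delta)\to t_1$. This eigenvector lies in the range of the last step, so it vanishes at $j_{K+1}=j_1$. Choose $\beta_0$ with normalized residual $t_1(\delta)$, and start with $j_1$. Then $\beta_1=\beta_0$, and the residuals along $(j_k)$ are periodic up to a nonzero scalar. For small $\delta$ the strict inequalities persist, so this is a run. Its relative decreases $g_k$ are periodic, and each $V_k$ is a singleton if $\theta=1$.

Finally, $\delta G_\delta^{-1}\to vv^{\mathrm T}/\|v\|_2^2$. We have $E_k=t_k(\delta)^{\mathrm T}G_\delta^{-1}t_k(\delta)$ and $1/\lambda=\|(X^{\mathrm T}X)^{-1}\|_2$. For $1\le k\le K$, (15) therefore gives

$$\lim_{\delta\to0}\lambda E_k=\frac{(v^{\mathrm T}t_k)^2}{\sum_j|v^{(j)}|^2/\pi_j}=\gamma^2+O(1/D)+o(1).$$

Also $g_kE_k\to1/(1-\rho_0^2)$ as $\delta\to0$, and $\rho=\rho_0+o(1)+O(\delta)$. Choose, in this order, $\gamma$ close to $\gamma_*$, $D$ large, $N$ large and $\delta$ small. Then $g_k\Delta/\lambda\le C_\theta(\rho)+\varepsilon$ for all $k\ge1$, and the theorem follows. ∎

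**Remark** Fix $0<\rho_0<1$, and consider the infimum of the normalized rate

$$\liminf_{k\to\infty}\frac{\Delta}{\lambda k}\ln\frac{E_0}{E_k}$$

over all runs with $E_0>0$ and all matrices with $n>1/\varepsilon$ and $|\rho-\rho_0|<\varepsilon$. By Theorems 6 and 9 and $\lambda/\Delta\le1/n$, this infimum tends to exactly $C_\theta(\rho_0)$ as $\varepsilon\to0$. The limit is strictly increasing in $\theta$. Thus $\theta=1$ is the unique optimal relaxation parameter in the worst-run sense. For $\theta=1$ the run of Theorem 9 has probability $\pi_{j_1}>0$, so $C_1$ is also sharp in expectation.

## 5. Conclusion

When no two columns are orthogonal, the GRGSO method converges faster than its one-step analysis predicts. We have determined the worst-run gain $C_\theta(\rho)$ exactly in the limit of many columns, and this answers the question of [4] on the relaxation parameter in the same sense. No gain is claimed for $\rho=0$. For $\theta<1$, our upper bounds hold in expectation, but the lower bound concerns the worst run. The exact constant for the expected error under the probabilities of Table 1 remains open in that case.
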